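\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}[1]{E\left(#1\right)}
\newcommand{\one}{\mathbf{1}}

\title{Game-Theoretic Randomness for All Events\\ with Self-Betting Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miners can skew randomness derived from block hashes by withholding blocks. Kraft showed that letting a user bet against the miner limits this skew for one event, one miner and a known stake. We extend his guarantee to all events at once and to any number of risk-neutral miners and users who place sealed bets. We also allow a miner to bet against himself in order to exhaust his deposit, and counter this with a burned fee. Any deposit $B$ larger than the range $R$ of the miners' stakes suffices, and with zero house edge every Nash equilibrium is exactly fair. This holds for private stakes if users know only their distribution and miners do not bet against each other. For known stakes, it holds without these restrictions. No deposit below $R$ suffices in general. For one miner with a known stake, we further bound the bias of every coarse correlated equilibrium by $k^{-(1-o(1))k}$, where $k=B/R$. This rate is optimal among symmetric, unsubsidised schemes with finitely many messages in which honest miners do not lose on average.
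\end{abstract}

\section{Introduction}

Games that run on a blockchain like Bitcoin \cite{bitcoin} need random events, although every participant must be able to recompute their results. The simplest source for such events is the hash of the latest block. It needs no input from the players and is available as soon as the block is. Its weakness is that a miner who dislikes the result can throw his block away.

Kraft \cite{kraft} proposed to let users bet against the miner, so that a skewed distribution costs him money. He considered one miner, one user and one event $D$ of probability $p$, which is worth a known amount to the miner. His main result \cite[Theorem~15]{kraft} assumes that withholding is costly and that the maximum bet is large enough. It states that with house edge $\epsilon>0$, the probability $P_d$ of $D$ in any Nash equilibrium satisfies
\begin{equation}\label{eq:kraft}
p\le P_d\le\frac{p+\epsilon}{1+\epsilon}.
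\end{equation}
He left open what happens with many events, many agents or unknown stakes. There is also a fourth difficulty. Winnings are paid from a finite deposit, and a miner can use up this deposit by betting against himself under a pseudonym. If nothing is done about it, the guarantee is lost however large the deposit is (Proposition~\ref{prop:attack}).

We address these points with a modified betting game. It charges a fee that is burned, and that applies only when the total volume of bets is high. Agents are risk neutral and bets are sealed. Let $P$ be the fair distribution and $Q$ the distribution of published outcomes. Let $B$ be each miner's deposit, and let $R$ bound how much a miner's stake varies between outcomes. We prove the following.

\begin{itemize}
\item
For any $B>R$, the fee can be chosen such that every Nash equilibrium satisfies
\[
\frac{P(A)}{1+\epsilon}\le Q(A)\le\min\left\{(1+\epsilon)P(A),\ \frac{P(A)+\epsilon}{1+\epsilon}\right\}
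\quad\text{for all events }A.
\]
This allows many miners and users, arbitrary withholding rules, private stakes and self-betting. It assumes that miners do not bet against each other and that the users' information is independent of the miners'. For $\epsilon=0$ it gives $Q=P$. If stakes are known, this exact fairness needs neither assumption. (This is our main result, Theorem~\ref{thm:main}.) A deposit $B<R$ does not suffice in general (Proposition~\ref{prop:deposit}).

\item
For one miner with a known stake, a single user who learns from past blocks is enough, even if all other bettors side with the miner. In particular, if withholding does not raise the mining income itself, a suitable fee and $\epsilon=0$ limit the bias of every coarse correlated equilibrium to $k^{-(1-o(1))k}$ as $k=B/R\to\infty$ (Corollary~\ref{cor:cce}).

\item
This rate is optimal. For a suitable event probability, every symmetric, unsubsidised scheme with finitely many messages in which honest miners do not lose on average has a coarse correlated equilibrium with bias at least $(3k+2)^{-(k+5)}$, provided the miner has $k+2$ pseudonyms (Theorem~\ref{thm:lower}).
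\end{itemize}

Section~\ref{sec:earlier} reviews earlier work. We describe the betting scheme in Section~\ref{sec:betting} and analyse it in Section~\ref{sec:analysis}.

\section{Randomness on Blockchains}\label{sec:earlier}

Let us first place the betting approach among the known ways to obtain random numbers on a blockchain.

\subsection{Block Hashes}

The security of block hashes as a source of randomness was studied in \cite{bcg,bgz,pw}, and for casinos in \cite{piasecki}. In these analyses, what restrains a miner is his limited hashing power and the cost of discarding blocks. Alpturer, Hope and Weinberg \cite{ahw} study the analogous manipulation in Ethereum, including penalties for missed slots. Such penalties are not available under proof-of-work, where nobody sees that a block was withheld. Betting does not require withholding to be either visible or costly. We are not aware of later work that strengthens \eqref{eq:kraft}.

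\subsection{Commitments and Delays}

Other protocols replace the block hash. Chatterjee, Goharshady and Pourdamghani \cite{cgp} use a game to reward participants for submitting random bits. Yakira, Asayag, Grayevsky and Keidar \cite{evr} combine secret sharing with deposits, and show that following their protocol is a coalition-proof equilibrium if no participant is too rich. Verifiable delay functions \cite{vdf} hide the result until it is too late to withhold it, subject to assumptions on the attacker's speed; see \cite{shang} for an economic analysis. These protocols rest on different assumptions from ours. We keep the block hash as the random number, so that whatever happens after publication affects only payments.

\subsection{Pseudonyms and Burned Fees}

Lee \cite{lee} observed that the proposer in an optimistic rollup can recover his deposit by challenging himself. Self-betting is an attack of the same kind. Burning fees so that a miner cannot profit from fake transactions is an idea from EIP-1559, analysed by Roughgarden \cite{roughgarden}. Mazorra and Della Penna \cite{sybil} discourage pseudonyms by shrinking a shared reward as more identities claim it. Our fee builds on these ideas. The additional problem here is that a fee also discourages the honest bets on which fairness depends.

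\section{Betting against Miners with Finite Deposits}\label{sec:betting}

Let $\Omega$ be the finite set of possible outcomes of a block, for instance all hash values. The fair distribution $P$ gives positive probability to each of them.

\subsection{Bets and Deposits}

Every miner holds a deposit $B>0$. A \emph{bet} names a miner, an event $A\subset\Omega$ and a size $y\ge0$. It is void unless that miner publishes the next block. If he does and the outcome is $x$, he nominally owes the bettor $y(\one_A(x)-\pi(A))$, which may be negative. For a house edge $\epsilon\ge0$, we use the price
\begin{equation}\label{eq:price}
\pi(A):=\min\left\{(1+\epsilon)P(A),\ \frac{P(A)+\epsilon}{1+\epsilon}\right\}.
\end{equation}
The second term gives exactly the odds of \cite{kraft}. The first makes bets on rare events cheaper. The two agree at $P(A)=1/(2+\epsilon)$, where the markup is largest. Hence
\begin{equation}\label{eq:markup}
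P(A)\le\pi(A)\le1,\qquad \pi(A)-P(A)\le\frac{\epsilon}{2+\epsilon}.
\end{equation}

Let $V$ be the \emph{volume}, the total size of all bets that name the publishing miner. All these bets are scaled by
\[
s(V):=\min\{1,B/V\},\qquad s(0):=1,
\]
so that the deposit always covers them.

\subsection{Self-Betting}

A bet that the miner places against himself only moves money between his own addresses. But it increases $V$, and thus dilutes everybody else's bets.

To see the effect, recall the setting of \cite{kraft}. A single miner earns $R_w>0$ if $D$ occurs. He forces $D$ with probability $\omega_d$ at cost $C_d$, forces its complement with probability $\omega_n$ at cost $C_n$, and is honest otherwise. Manipulation is attractive if $R_w(1-p)>C_d$.

\begin{proposition}\label{prop:attack}
In this setting, let $R_w(1-p)>C_d$. Suppose that bets are scaled by $s(V)$, that there is no fee and that the miner may place self-bets of any size. Then no Nash equilibrium with bounded bets has $P_d<1$.
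\end{proposition}
\begin{proof}
By forcing $D$ and placing a large self-bet, the miner gets arbitrarily close to the payoff $R_w-C_d$. In equilibrium the user does not lose on average, since she could abstain. So the miner's payoff is at most $R_w(p+\omega_d(1-p))-\omega_dC_d$. Comparing the two gives $(1-\omega_d)(R_w(1-p)-C_d)\le0$. Thus $\omega_d=1$.
\end{proof}

This does not contradict \eqref{eq:kraft}, because the game in \cite{kraft} has no self-bets.

\subsection{The Congestion Fee}

We now charge each bet of size $y$ that is not void a fee of $y\,\varphi(V)$, which is burned. Fix $0<B_0<B$ and $K>1$. We require $\varphi:[0,\infty)\to[0,\infty)$ to be non-decreasing and continuously differentiable, with
\begin{equation}\label{eq:fee}
\varphi(V)=0\iff V\le B_0,\qquad \varphi(B)\ge K.
\end{equation}
So betting is free up to the volume $B_0$, and the fee is already high when scaling begins. For any $\alpha>0$, a bounded example is
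\begin{equation}\label{eq:example}
\varphi=\frac{2K\psi}{1+\psi},\qquad
\psi(V)=c\left(e^{\alpha\max\{V-B_0,0\}}-1\right)^2,\qquad
c=\left(e^{\alpha(B-B_0)}-1\right)^{-2}.
\end{equation}
Our results involve the \emph{effective deposit}
\[
B_*:=\frac{K-1}{K+1}\,B_0.
\]
It can be made as close to $B$ as desired through the choice of $B_0$ and $K$.

\subsection{Assumptions}

As in the analysis of \cite{kraft}, agents maximise their expected profit, bets cannot be censored, and nobody sees another agent's bets before the block is published. There are no transaction costs besides our fee. Bettors can afford the bets they wish to place. The first published block is final. A group that pools its profits counts as one agent, and we need at least one bettor outside the miner's group. Since payments are linear in the bets for given $V$, splitting bets among pseudonyms changes nothing.

\section{Game-Theoretic Analysis}\label{sec:analysis}

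We first define the game, then derive conditions that optimal play imposes on each side, and finally combine them.

\subsection{Basic Setting}

There are finitely many agents, each of them a miner or a user. Agent $j$ privately learns a \emph{type} $\theta_j$ from a finite set. Types can describe stakes, costs, hashing power or signals about other agents. Their joint distribution is commonly known and may be correlated.

If the published outcome is $x$, agent $j$ receives $f_j(\theta_j,x)$ from games on the blockchain. We call $f_j$ the \emph{stake}, and say that it is \emph{known} if it does not depend on $\theta_j$. For some $R>0$, every miner $i$ and every type $t$, we assume
\[
\max_x f_i(t,x)-\min_x f_i(t,x)\le R.
\]

The times at which blocks are found depend on the miners' types, their decisions and independent noise. The outcomes of these blocks are independent draws from $P$, which are also independent of the types, the noise and all private coin flips. Only its finder sees the outcome of an unpublished block. A miner's \emph{plan} is any rule that decides, from what he has seen, how much to mine and whether, when and which of his blocks to publish. Ties between miners are broken without regard to outcomes.

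Let $I$ be the miner who publishes first and $X$ the outcome of his block. If nobody publishes, stakes and bets are void. Let $Z_i$ be miner $i$'s block reward minus his mining costs. It can be any integrable function of types, times and decisions, but does not depend directly on the outcomes. In particular, withholding may be free.

We measure the bias of a distribution $Q$ by the total variation distance
\[
d(Q,P):=\max_{A\subset\Omega}\,(Q(A)-P(A)).
\]
For a function $f$ on $\Omega$, we write $\bar f$ for its mean under $P$. If $\max f-\min f\le R$, then
\begin{equation}\label{eq:layer}
\sum_xQ(x)f(x)-\bar f=\int_{\min f}^{\max f}\bigl(Q(f>z)-P(f>z)\bigr)\,dz\le R\,d(Q,P).
\end{equation}

\subsection{The Betting Game}

Each miner $i$ has a non-empty set $O_i$ of \emph{opponents}, the other agents who are able to bet against him. It may consist of all other agents. He can always bet against himself as well.

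After learning their types, the agents simultaneously choose their bets and, if they are miners, their plans. They may randomise these choices jointly. Each strategy uses bets of bounded size, where the bound is up to the agent.

Let us fix a miner $i$ and let $\chi$ be the indicator of $I=i$. Denote by $y_j(A)$ the size of agent $j$'s bet on $A$ against $i$, and set
\begin{gather*}
y_j:=\sum_Ay_j(A),\qquad g_j(x):=\sum_Ay_j(A)(\one_A(x)-\pi(A)),\\
Y:=\sum_{j\in O_i}y_j,\qquad G(x):=\sum_{j\in O_i}g_j(x),\qquad V=Y+y_i.
\end{gather*}
Then $|g_j|\le y_j$ and $|G|\le Y$. From the bets against $i$, an opponent $j$ receives
\begin{equation}\label{eq:user}
\chi\,\bigl(s(V)g_j(X)-y_j\varphi(V)\bigr),
\end{equation}
and the miner himself receives
\begin{equation}\label{eq:miner}
-\chi\,\bigl(s(V)G(X)+y_i\varphi(V)\bigr).
\end{equation}
An agent's payoff is the sum of these terms over all miners, plus the stake, plus $Z_j$ for a miner $j$.

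\begin{definition}
A strategy profile is a \emph{Nash equilibrium} if no agent can increase their expected payoff by changing only their own strategy.
\end{definition}

This is the usual Bayesian notion. As types may be mere signals, it includes correlated equilibria with finitely many signals. If $\Pr(I=i)>0$, we write $Q_i$ for the distribution of $X$ given $I=i$. The distribution of the published outcome is a mixture of the $Q_i$, so it inherits the bounds that we prove for them.

We will repeatedly use that the fee dominates the effect of scaling. Let $s'_-$ and $s'_+$ be the one-sided derivatives of $s$. For $V\ge B$ we have $s(V)=B/V$, and so for all $V>0$,
\begin{equation}\label{eq:dominate}
1-s(V)+V\,|s'_\pm(V)|\le\one_{\{V\ge B\}}\le\frac{\varphi(V)}K.
\end{equation}
The same holds at $V=0$ with $s'_\pm(0):=0$.

\subsection{Strategy for the Miners}

The fee does not rule out self-bets altogether. It does, however, confine them to situations where they are harmless.

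\begin{lemma}\label{lem:self}
Dropping his self-bets never lowers the payoff of miner $i$. In a Nash equilibrium, the following holds almost surely on the event $I=i$: if $V>B_0$, then $V=Y$. In particular, $s(V)=s(Y)$ almost surely on this event.
\end{lemma}
\begin{proof}
Let the miner drop his self-bets and keep everything else. By \eqref{eq:miner}, he gains
\[
\chi\bigl(y_i\varphi(V)-(s(Y)-s(V))G(X)\bigr)\ge\chi\bigl(y_i\varphi(V)-Y(s(Y)-s(V))\bigr).
\]
The term $Y(s(Y)-s(V))$ vanishes for $V\le B$. It is always at most $y_i$, because $Ys(Y)\le Vs(V)$. By \eqref{eq:dominate}, the gain is therefore at least $\chi(1-1/K)\,y_i\varphi(V)\ge0$. In equilibrium this must vanish almost surely, and \eqref{eq:fee} gives the second claim. For $V\le B_0$, both $s(V)$ and $s(Y)$ equal one.
\end{proof}

With several miners, a change of plan usually affects who wins the race and what it costs. We avoid these effects by using deviations that change only the outcome. Call a stochastic matrix $T$ on $\Omega$ \emph{reversible} if $P(x)T(x,x')=P(x')T(x',x)$ for all $x,x'$.

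\begin{lemma}\label{lem:relabel}
Fix a strategy profile, and a reversible matrix $T_t$ for each type $t$ of miner $i$. Then $i$ has a deviation with the following effect on the joint distribution of the types, the bets, $I$, $Z_i$ and $X$. If $I=i$, the outcome $X$ is replaced by a fresh draw from $T_{\theta_i}(X,\cdot)$. Nothing else changes.
\end{lemma}
\begin{proof}
Whenever the miner finds a block with outcome $x$, he privately draws a label $x'$ from $T_{\theta_i}(x,\cdot)$. He follows his original strategy as if the labels were the outcomes.

By reversibility, the pair $(x',x)$ has probability $P(x')T_{\theta_i}(x',x)$. We thus get the same joint distribution if we first draw the labels independently from $P$, then run the whole game on the labels, and only afterwards draw each true outcome from $T_{\theta_i}(x',\cdot)$. The first two steps reproduce the original game, and the last is the stated replacement.
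\end{proof}

\subsection{Strategy for the Opponents}

Next, consider the expected amount that the miner pays to his opponents,
\[
\Gamma:=\E{\chi\,s(V)G(X)}.
\]
If some bet is profitable, only congestion stops the opponents from placing more of it. By Lemma~\ref{lem:self}, this congestion consists of their own bets, which must then be earning enough to pay for it. To make this precise, we sum first-order conditions, as is customary for Cournot oligopolies. No independence between the agents is needed.

\begin{proposition}\label{prop:winnings}
In a Nash equilibrium with $\Pr(I=i)>0$, every event $A$ satisfies
\[
\Gamma\ge B_*\Pr(I=i)\,\bigl(Q_i(A)-\pi(A)\bigr).
\]
\end{proposition}
\begin{proof}
We omit the arguments $V$ and $X$. For an opponent $j$, we consider two deviations that change only her bets against $i$, and hence only the term \eqref{eq:user} of her payoff. Bets are bounded, and $s$ and $\varphi$ are Lipschitz on bounded sets. So we may take one-sided derivatives under the expectation.

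First, let her add a bet of size $\eta>0$ on $A$. With $u:=\one_A(X)-\pi(A)$, the term becomes
\[
\chi\bigl(s(V+\eta)(g_j+\eta u)-(y_j+\eta)\varphi(V+\eta)\bigr).
\]
Its expected derivative at $\eta=0$ is not positive, that is,
$\E{\chi(su+s'_+g_j-\varphi-y_j\varphi')}\le0$.
Since $|u|\le1$ and $|g_j|\le V$, \eqref{eq:dominate} gives $(1-s)u-s'_+g_j\le\varphi/K$. Therefore
$\E{\chi u}\le\E{\chi((1+1/K)\varphi+y_j\varphi')}$.
Averaging over the $n:=|O_i|$ opponents, we obtain
\begin{equation}\label{eq:add}
\E{\chi u}\le\E{\chi\left(\Bigl(1+\frac1K\Bigr)\varphi+\frac Yn\varphi'\right)}.
\end{equation}

Second, let her multiply all her bets against $i$ by $1-\eta$. The term becomes
\[
\chi(1-\eta)\bigl(s(V-\eta y_j)g_j-y_j\varphi(V-\eta y_j)\bigr),
\]
so that $\E{\chi(-sg_j-y_js'_-g_j+y_j\varphi+y_j^2\varphi')}\le0$. By \eqref{eq:dominate}, $|s'_-g_j|\le\varphi/K$. Thus
\[
\E{\chi sg_j}\ge\E{\chi\left(\Bigl(1-\frac1K\Bigr)y_j\varphi+y_j^2\varphi'\right)}.
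\]
We sum over the opponents and use $\sum_{j\in O_i}y_j^2\ge Y^2/n$ to get
\[
\Gamma\ge\E{\chi\,Y\left(\Bigl(1-\frac1K\Bigr)\varphi+\frac Yn\varphi'\right)}.
\]
For $V\le B_0$, both $\varphi$ and $\varphi'$ vanish. For $V>B_0$ and $\chi=1$, Lemma~\ref{lem:self} gives $Y=V>B_0$ almost surely. We may thus replace the leading factor $Y$ by $B_0$. Since $B_0(1-1/K)=B_*(1+1/K)$ and $B_0\ge B_*$, the result is at least $B_*$ times the right-hand side of \eqref{eq:add}. Finally, $\E{\chi u}=\Pr(I=i)(Q_i(A)-\pi(A))$.
\end{proof}

\subsection{Nash Equilibria of the Betting Game}

Before bounding the equilibria, let us check that they exist when the mining process is finite.

\begin{proposition}
If each miner has finitely many deterministic plans, for instance because there are finitely many time steps, observations and choices, then a Nash equilibrium exists.
\end{proposition}
\begin{proof}
Restrict each agent to a total size of at most $B$ against each miner. The pure strategies then form compact metric spaces and expected payoffs are continuous. Such a game has a mixed equilibrium \cite{glicksberg}. It remains an equilibrium without the restriction. Indeed, for an opponent with $y_j>B$, the term \eqref{eq:user} is at most $\chi y_j(1-K)\le0$, so she does at least as well without these bets. For self-bets, the same follows from Lemma~\ref{lem:self}.
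\end{proof}

We also need to know where the most profitable bets lie. They all favour the most overrepresented outcome over the most underrepresented one.

\begin{lemma}\label{lem:events}
Let $Q$ be a distribution with $\delta:=\max_A(Q(A)-\pi(A))>0$. Let $x^+$ maximise and $x^-$ minimise $q(x):=Q(x)/P(x)$. Then $q(x^+)>q(x^-)$, and every event attaining $\delta$ contains $x^+$ but not $x^-$.
\end{lemma}
\begin{proof}
Let $A$ attain $\delta$. The term of \eqref{eq:price} that is smallest at $A$ has the form $\sigma P(\cdot)+\tau$ with $\tau\ge0$ and $\sigma+\tau\ge1$. It is at least $\pi$ on all events, so $A$ also maximises
\[
A'\mapsto\sum_{x\in A'}(q(x)-\sigma)P(x)-\tau,
\]
with value $\delta$. Hence $A$ contains all $x$ with $q(x)>\sigma$ and none with $q(x)<\sigma$. The values at $\emptyset$ and $\Omega$ are $-\tau\le0$ and $1-\sigma-\tau\le0$, so neither is a maximiser. This implies $q(x^+)>\sigma>q(x^-)$.
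\end{proof}

We can now prove the main result. Recall that for any $B>R$, the fee can be chosen such that $B_*>R$.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge0$ and $B_*>R$. Consider any Nash equilibrium and any miner $i$ with $\Pr(I=i)>0$.
\begin{enumerate}
\item[(a)] Suppose that all opponents of $i$ are users, and that the vector of users' types is independent of the vector of miners' types. Then for every event $A$,
\begin{equation}\label{eq:main}
\frac{P(A)}{1+\epsilon}\le Q_i(A)\le\min\left\{(1+\epsilon)P(A),\ \frac{P(A)+\epsilon}{1+\epsilon}\right\}.
\end{equation}
\item[(b)] Suppose instead that the stake of $i$ is known. Then, for arbitrary opponents and arbitrarily correlated types,
\[
d(Q_i,P)\le\frac{\epsilon}{2+\epsilon}\cdot\frac{B_*}{B_*-R}.
\]
\item[(c)] Without either assumption, $d(Q_i,P)\le\epsilon/(2+\epsilon)+R/B_*$.
\end{enumerate}
In particular, $\epsilon=0$ yields $Q_i=P$ in cases (a) and (b).
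\end{theorem}
\begin{proof}
For (a), it suffices to show $Q_i(A)\le\pi(A)$ for all $A$, as the lower bound follows by taking complements. Assume to the contrary that $\delta:=\max_A(Q_i(A)-\pi(A))>0$, and take $x^+$ and $x^-$ from Lemma~\ref{lem:events}.

By Lemma~\ref{lem:self}, we may replace $s(V)$ by $s(Y)$ in the payoffs. This remains true under deviations that preserve $I$ and the sizes $y_j$. Furthermore, the opponents' bets are jointly independent of $(\theta_i,I,X)$. If opponent $j$ moves all her bets against $i$ to an event attaining $\delta$, the volume and her fee stay the same. She thus gains
\[
\Pr(I=i)\,\E{s(Y)\sum_Ay_j(A)\bigl(\delta-Q_i(A)+\pi(A)\bigr)}.
\]
Every summand is non-negative and $s>0$. So in equilibrium, opponents almost surely bet only on events attaining $\delta$.

This has two consequences. With $v:=\E{Ys(Y)}$, we have $\Gamma=\Pr(I=i)\,\delta v$, and Proposition~\ref{prop:winnings} gives $v\ge B_*>R$. Also, by Lemma~\ref{lem:events}, the miner's expected payment $h(x):=\E{s(Y)G(x)}$ for publishing the outcome $x$ satisfies
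\[
h(x^+)-h(x^-)=v.
\]

Now set $m_t(x):=\Pr(\theta_i=t,\,I=i,\,X=x)$. Summing over $t$ gives $\Pr(I=i)Q_i(x)$. Hence there is a type $t$ with
\[
\frac{m_t(x^+)}{P(x^+)}>\frac{m_t(x^-)}{P(x^-)}.
\]
Let $\rho:=\min\{P(x^+),P(x^-)\}$. Define $T_t(x^+,x^-):=\rho/P(x^+)$ and $T_t(x^-,x^+):=\rho/P(x^-)$, and put the remaining mass of every row on the diagonal. This matrix is reversible. For all other types, use the identity. The deviation of Lemma~\ref{lem:relabel} moves the net probability
\[
\rho\left(\frac{m_t(x^+)}{P(x^+)}-\frac{m_t(x^-)}{P(x^-)}\right)>0
\]
from $x^+$ to $x^-$, independently of the opponents' bets. Per unit of probability moved, the miner gains
\[
f_i(t,x^-)-f_i(t,x^+)+h(x^+)-h(x^-)\ge v-R>0.
\]
His other payoff terms are unchanged. This contradicts the equilibrium and proves (a).

For (b) and (c), apply Lemma~\ref{lem:relabel} with $T_t(x,\cdot)=P$ for all $t$ and $x$. Whenever the miner publishes, the outcome is now a fresh draw from $P$. By \eqref{eq:markup}, his expected payment to the opponents is then at most zero. As the deviation is not profitable,
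\begin{equation}\label{eq:blind}
\Gamma\le\E{\chi\,\bigl(f_i(\theta_i,X)-\bar f_i(\theta_i)\bigr)}.
\end{equation}
Write $d:=d(Q_i,P)$. By Proposition~\ref{prop:winnings} and \eqref{eq:markup},
\[
\Gamma\ge B_*\Pr(I=i)\left(d-\frac{\epsilon}{2+\epsilon}\right).
\]
For a known stake, \eqref{eq:layer} bounds the right-hand side of \eqref{eq:blind} by $\Pr(I=i)Rd$. In general, it is at most $\Pr(I=i)R$. Solving for $d$ gives (b) and (c), respectively.
\end{proof}

The required deposit does not grow with the number of outcomes, events or agents. The lower price for rare events also protects them in relative terms. For $p=10^{-6}$ and $\epsilon=1\%$, the bound \eqref{eq:kraft} permits a probability of almost $1\%$, while \eqref{eq:main} permits $1.01\cdot10^{-6}$.

The theorem takes no credit for withholding costs, whereas Kraft needs only a maximum bet size above $R_w-C_d/(1-p)$. In his setting, our proof gives the same threshold for $B_*$. Suppose that $P_d>\pi(D)$. The user's expected scaled bet on $D$ is again $v\ge B_*$. Being honest instead of forcing $D$ then gains $(1-p)(v-R_w)+C_d$, which is positive if $B_*>R_w-C_d/(1-p)$. His lower bound $P_d\ge p$ uses that the miner is known to prefer $D$, which we do not assume.

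Note also that $Q_i$ is averaged over the miner's private type. Fairness conditional on that type can fail. For example, take a fair coin and a miner who privately prefers each side with probability $1/2$ and withholds for free. It is an equilibrium for him to force his favourite side while nobody bets.

\subsection{Users Who Learn}

Theorem~\ref{thm:main} relies on every opponent playing optimally. We now ask only that one user does about as well as the best fixed bet. In this subsection there is one miner, who has a known stake $f$ and eventually publishes a block, and $\epsilon=0$.

Consider an \emph{arbitrary} joint distribution of the outcome $X$ and of bounded bets, and let $Q$ be the distribution of $X$. Single out a user and a size $y>R$. Let $U$ be her expected payoff from betting. Let $U_A$ be what she would get if her bets were replaced by one bet of size $y$ on $A$. Her \emph{regret} is $r:=\max_AU_A-U$. With the expected burn $F:=\E{V\varphi(V)}$, set
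\[
M:=\E{f(X)}-\bar f-U-F.
\]
This is what the miner and all remaining bettors together gain from his stake and their bets, compared with a fair block and no bets.

\begin{proposition}\label{prop:regret}
Use the fee \eqref{eq:example} with $K=2$ and $B_0\ge3ye^{2\alpha y}$. Then
\[
(y-R)\,d(Q,P)\le4B_0c+r-M.
\]
\end{proposition}
\begin{proof}
Let $\ell:=e^{\alpha y}$. From \eqref{eq:example}, we get $\sqrt{\psi(V+y)}\le\ell(\sqrt{\psi(V)}+\sqrt c)$ and hence $\psi(V+y)\le2\ell^2(\psi(V)+c)$. The function $w(z):=z/(1+z)$ is increasing. It satisfies $w(\lambda z)\le\lambda w(z)$ for $\lambda\ge1$, and $w(z+c)\le w(z)+c$. Since $\varphi=4w(\psi)$, it follows that $\varphi(V+y)\le2\ell^2(\varphi(V)+4c)$. As $\varphi$ vanishes up to $B_0$, we conclude
\begin{equation}\label{eq:growth}
\tfrac32\,y\,\varphi(V+y)\le B_0\varphi(V)+4B_0c\le V\varphi(V)+4B_0c.
\end{equation}

Let $A$ attain $d:=d(Q,P)$. If the user switches to one bet of size $y$ on $A$, the new volume $V'$ is at most $V+y$. Per unit of size, scaling and fee together cost her at most $1-s(V')+\varphi(V')\le\frac32\varphi(V+y)$, by \eqref{eq:dominate}. So \eqref{eq:growth} gives $U_A\ge yd-F-4B_0c$. Using \eqref{eq:layer} and $U\ge U_A-r$, we find
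\[
M\le Rd-U_A+r-F\le-(y-R)d+r+4B_0c.\qedhere
\]
\end{proof}

The proposition applies to the empirical distribution of any sequence of $L$ blocks. It remains true if both $d$ and $r$ are taken over a family $\mathcal A$ of events that contains the sets $\{f>z\}$, since \eqref{eq:layer} uses only those. With the Hedge algorithm \cite{hedge}, a user achieves expected average regret $O(y\sqrt{\log|\mathcal A|/L})$ against any agents who cannot see her current bet. A persistent bias above $4B_0c/(y-R)$ then makes the others lose money, however they coordinate.

The equilibrium notion that corresponds to such learning is the following.

\begin{definition}
A \emph{coarse correlated equilibrium} is a joint distribution of all agents' choices such that no agent gains by ignoring it and playing a fixed strategy instead.
\end{definition}

\begin{corollary}\label{cor:cce}
Let there be one miner, at least one user and no private types, and let $\epsilon=0$. Assume that a plan which publishes the first block maximises the miner's expected block reward minus costs. As $k=B/R\to\infty$, the fee can be chosen such that $B_*>R$ and every coarse correlated equilibrium with bounded bets satisfies
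\[
d(Q,P)\le k^{-(1-o(1))k}.
\]
The fee and the bound do not depend on $\Omega$, $P$, $f$ or the number of users.
\end{corollary}
\begin{proof}
Every user has $r\le0$. Each user's payoff from betting is non-negative, since she could abstain. The miner could publish his first block and place no bets. This would give him $\bar f$ from his stake, an expected payment of zero, and no less mining income. Adding these conditions for the miner and the remaining users gives $M\ge0$.

For large $k$, use \eqref{eq:example} with $K=2$ and
\[
y=R\left(1+\frac1{\ln k}\right),\qquad B_0=\frac B{\ln k},\qquad e^{2\alpha y}=\frac{B_0}{3y}=\frac{k}{3(1+\ln k)}.
\]
Then $B_*=B_0/3>R$, and Proposition~\ref{prop:regret} yields $d(Q,P)\le4kc$. Finally, $2\alpha(B-B_0)=(1-o(1))k\ln k$, so that $c=k^{-(1-o(1))k}$.
\end{proof}

The same fee thus gives exact fairness in Nash equilibria and a very small bias in coarse correlated ones. For a concrete example, take $y=2R$, $B_0=24R$ and $e^{\alpha y}=2$. A deposit of $B=100R$ then limits the bias to $96\,(2^{38}-1)^{-2}<10^{-20}$.

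\subsection{Limits of Betting Schemes}

It remains to ask whether different payment rules could do better. For this, a small \emph{test game} suffices. Let $\Omega=\{0,1\}$ and $P(1)=p$. There is one user without a stake. There is one miner, who can force either outcome $x$ for free and has the stake $Rx$.

\begin{definition}\label{def:scheme}
A \emph{scheme with deposit $B$} assigns to each finite list of messages and each outcome a payment by the miner and a payment to the sender of each message. Payments may be negative. We require:
\begin{enumerate}
\item[(i)] Permuting the list permutes the senders' payments and preserves the miner's. For the empty list, nothing is paid.
\item[(ii)] The miner pays at most $B$.
\item[(iii)] The senders together receive at most what the miner pays. The difference is burned.
\item[(iv)] For each list, the miner's expected payment is at most zero if the outcome is drawn from $P$.
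\end{enumerate}
\end{definition}

In the test game, the user sends one message or abstains, which we denote by $\bot$. A message may describe a whole portfolio of bets. Simultaneously, the miner chooses $x$ and sends up to $N$ messages under pseudonyms, whose payments go to him.

Our scheme satisfies (i)--(iv). The threshold $R$ for its deposit cannot be lowered:

\begin{proposition}\label{prop:deposit}
For every scheme with deposit $B$, every coarse correlated equilibrium of the test game has $\Pr(X=1)\ge1-B/R$. In particular, this holds for every Nash equilibrium, however small $p$ is.
\end{proposition}
\begin{proof}
The miner gets at least $R-B$ by choosing $x=1$ and sending nothing. The user's expected payoff is non-negative, so by (iii) the miner's is at most $R\Pr(X=1)$.
\end{proof}

Our last result shows that with self-betting, some bias remains in coarse correlated equilibria for every finite deposit. The proof uses linear programming duality, a standard tool for correlated equilibria since \cite{hs}. It shows that a scheme with little bias must burn a lot of money once about $k$ messages are sent. But the burn cannot grow too quickly with the number of messages, or the user would stay away.

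\begin{theorem}\label{thm:lower}
Let $k=B/R\ge1$, $p=1/(8(k+1))$ and $N\ge k+2$. For every scheme with deposit $B$ and a finite set of messages, the test game has a coarse correlated equilibrium with
\[
\Pr(X=1)-p\ge(3k+2)^{-(k+5)}.
\]
\end{theorem}
\begin{proof}
Scale money so that $R=1$ and $B=k$. For an action $a$ of the miner and an action $m$ of the user, let $U(a,m)$ be the user's payoff and $F(a,m)\ge0$ the burn. Let $b(a):=x-p$. Up to a constant, the miner's payoff is
\[
M(a,m)=b(a)-U(a,m)-F(a,m).
\]
We extend these functions linearly to independent mixed actions.

\emph{The dual inequality.}
The game is finite, so maximising the mean of $b$ over coarse correlated equilibria is a feasible and bounded linear program. Let $\delta$ be the larger of its value and zero. It suffices to bound $\delta$ from below as claimed. We may assume $\delta\le p$, since $p$ exceeds the claimed bound.

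Duality provides a non-negative multiplier for each deviation of each agent. Write the miner's multipliers as $\lambda\nu$ and the user's as $\kappa\mu$, where $\lambda,\kappa\ge0$ and $\nu,\mu$ are mixed actions. Then for all pure, and hence all mixed, $a$ and $m$,
\begin{equation}\label{eq:dual}
b(a)+\lambda\bigl(M(a,m)-M(\nu,m)\bigr)+\kappa\bigl(U(a,m)-U(a,\mu)\bigr)\le\delta.
\end{equation}
Taking $(a,m)=(\nu,\mu)$ gives $b(\nu)\le\delta$, and so $M(\nu,\bot)\le\delta$. Taking $m=\bot$ and using $F\ge0$, we then get
\[
(1+\lambda)\bigl(b(a)-\delta-F(a,\bot)\bigr)\le\kappa\,U(a,\mu).
\]
If $a$ chooses $x=1$ and sends nothing, the left-hand side is at least $(1+\lambda)/2$, while $U(a,\mu)\le k$ by (ii) and (iii). Hence $\kappa>0$ and $\gamma:=(1+\lambda)/\kappa\le2k$. For all $a$, we have shown
\begin{equation}\label{eq:entry}
\gamma\bigl(b(a)-\delta-F(a,\bot)\bigr)\le U(a,\mu).
\end{equation}
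Taking $(a,m)=(\nu,\bot)$ in \eqref{eq:dual} gives $-\kappa U(\nu,\mu)\le\delta-b(\nu)\le2p$. Since $1/\kappa\le\gamma$, it follows that
\begin{equation}\label{eq:nu}
M(\nu,\mu)\le b(\nu)-U(\nu,\mu)\le p+2p\gamma.
\end{equation}

\emph{Imitating the user.}
Let $a_j(x)$ be the mixed action that chooses $x$ and sends $j$ independent draws from $\mu$, where a draw of $\bot$ is not sent and receives nothing. When there are $j$ such draws in total, let $F_j(x)$ be the expected burn. For $j\ge1$, let $U_j(x)$ be the expected payment to one draw, which is the same for all of them by (i). Then $F_0=0$ and
\[
F(a_j(x),\bot)=F_j(x),\qquad U(a_j(x),\mu)=U_{j+1}(x),\qquad F(a_j(x),\mu)=F_{j+1}(x).
\]
The miner's expected payment into the scheme is $jU_j(x)+F_j(x)$. So (ii) and (iv) imply
\begin{equation}\label{eq:budget}
U_j(1)\le k/j,\qquad \bar U_j\le-\bar F_j/j.
\end{equation}
Set $\hat\gamma:=\max\{\gamma,1\}\le2k$ and $n:=\lceil(k+1)/\hat\gamma\rceil$. Then $n\le k+2\le N$ and $k+1\le n\hat\gamma\le3k+1$.

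\emph{The burn grows slowly.}
For $j<n$, apply \eqref{eq:entry} to $a_j(x)$ with $x$ drawn from $P$, for which $b=0$. Together with \eqref{eq:budget}, this gives $\bar F_{j+1}\le(j+1)\gamma(\delta+\bar F_j)$. Therefore $\delta+\bar F_{j+1}\le(3k+2)(\delta+\bar F_j)$, and by induction
\begin{equation}\label{eq:slow}
\bar F_n\le(3k+2)^{k+2}\,\delta.
\end{equation}

\emph{The burn becomes large.}
If $\gamma\ge1$, apply \eqref{eq:entry} to $a_n(1)$. With \eqref{eq:budget}, we obtain
\[
F_n(1)\ge1-p-\delta-\frac{k}{(n+1)\gamma}\ge1-2p-\frac k{k+1}.
\]
If $\gamma<1$, take $a=a_{n-1}(1)$ and $m=\mu$ in \eqref{eq:dual}. Since $b(a)=1-p>\delta$, we must have $M(a,\mu)<M(\nu,\mu)$. By \eqref{eq:nu}, this means $1-p-U_n(1)-F_n(1)<3p$. Here $n\ge k+1$, so \eqref{eq:budget} yields
\[
F_n(1)\ge1-4p-\frac k{k+1}.
\]
In both cases $F_n(1)\ge1/(k+1)-4p=4p$. As the burn is non-negative,
\[
\bar F_n\ge4p^2=\frac1{16(k+1)^2}\ge(3k+2)^{-3}.
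\]
Combining this with \eqref{eq:slow} completes the proof.
\end{proof}

The proof of Corollary~\ref{cor:cce} uses only single bets of size $y$ as deviations. So it also applies to the test game when these are the only messages, which gives a finite scheme. Hence, for finite schemes and $N\ge k+2$, the best bound on the bias that can be guaranteed for all $p$ and all coarse correlated equilibria is $k^{-(1+o(1))k}$.

\section{Conclusion}

Betting against miners can keep the whole distribution of block outcomes fair, even when several miners race each other and can bet against themselves. With a burned congestion fee, any deposit above the range of the stakes is enough. Under either set of assumptions in Theorem~\ref{thm:main}(a) and (b), a house edge of zero makes every Nash equilibrium exactly fair. For coarse correlated equilibria with one miner, we have determined the best possible dependence on the deposit up to a factor $1+o(1)$ in the exponent.

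Two directions remain open. First, if stakes are private and opponents are partly informed about them, we have only the weaker bound of Theorem~\ref{thm:main}(c). We do not know the best guarantee that a scheme can offer there.

Second, our bettors are risk neutral and pay no transaction costs, and in an exactly fair equilibrium they earn nothing on average. A practical system would have to reward them for taking part without paying the miner's pseudonyms for doing the same. It would also have to keep bets sealed and protect them from censorship, which we have assumed throughout.

\begin{thebibliography}{99}

\bibitem{ahw} K.~Alpturer, N.~Hope and S.~M.~Weinberg. RANDAO manipulation in the presence of MEV. arXiv:2610.02143, 2026.

\bibitem{bgz} I.~Bentov, A.~Gabizon and D.~Zuckerman. Bitcoin beacon. arXiv:1605.04559, 2016.

\bibitem{vdf} D.~Boneh, J.~Bonneau, B.~B\"unz and B.~Fisch. Verifiable delay functions. In \emph{CRYPTO}, 2018.

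\bibitem{bcg} J.~Bonneau, J.~Clark and S.~Goldfeder. On Bitcoin as a public randomness source. Cryptology ePrint Archive 2015/1015.

\bibitem{cgp} K.~Chatterjee, A.~K.~Goharshady and A.~Pourdamghani. Probabilistic smart contracts: Secure randomness on the blockchain. arXiv:1902.07986, 2019.

\bibitem{hedge} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55:119--139, 1997.

\bibitem{glicksberg} I.~L.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{hs} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.}, 14:18--25, 1989.

\bibitem{kraft} D.~Kraft. Game-theoretic randomness for blockchain games. arXiv:1901.06285, 2019.

\bibitem{lee} S.~Lee. Hollow victory: How malicious proposers exploit validator incentives in optimistic rollup dispute games. arXiv:2504.05094, 2025.

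\bibitem{sybil} B.~Mazorra and N.~Della Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.

\bibitem{bitcoin} S.~Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.

\bibitem{piasecki} P.~J.~Piasecki. Gaming self-contained provably fair smart contract casinos. \emph{Ledger}, 1:99--110, 2016.

\bibitem{pw} C.~Pierrot and B.~Wesolowski. Malleability of the blockchain's entropy. \emph{Cryptogr. Commun.}, 10:211--233, 2018.

\bibitem{roughgarden} T.~Roughgarden. Transaction fee mechanism design for the Ethereum blockchain: An economic analysis of EIP-1559. arXiv:2012.00854, 2020.

\bibitem{shang} Z.~Shang and K.~Chen. Economic security of VDF-based randomness beacons: Models, thresholds, and design guidelines. arXiv:2604.04744, 2026.

\bibitem{evr} D.~Yakira, A.~Asayag, I.~Grayevsky and I.~Keidar. Economically viable randomness. arXiv:2007.03531, 2020.

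\end{thebibliography}

\end{document}
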